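# A short convergence proof for DMulti-MADS with blackbox constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short, self-contained proof of the convergence theorem of Bigeon, Le Digabel and Salomon for the two-phase and progressive barrier variants of DMulti-MADS. Under the usual Lipschitz and density hypotheses, feasible refining points are Pareto–Clarke critical, and infeasible refining subsequences converge to Clarke stationary points of the constraint violation function. Earlier proofs treat refining directions first, and then reach the Clarke tangent cone through a continuity theorem for the Clarke–Jahn derivative. Here one inequality, obtained by shifting the frame center, does both jobs in both cases. The existence of refining subsequences is also proved directly.

**Key words.** Multiobjective optimization, blackbox optimization, direct search, progressive barrier, Clarke–Jahn derivative.

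## 1 Introduction

The problem under study is

$$MOP:\qquad \min_{x\in\Omega} f(x)=(f_1(x),\dots,f_m(x))^\top,\qquad \Omega=\{x\in\mathcal X: c_j(x)\le 0,\ j\in\mathcal J\}.$$

The set $\mathcal X\subseteq\mathbb R^n$ gathers the constraints that may never be violated. The finitely many functions $f_i$ and $c_j$ take values in $\mathbb R\cup\{+\infty\}$ and are accessible only through evaluations.

For one objective, Audet and Dennis introduced the Mesh Adaptive Direct Search (MADS) algorithm [3] and its progressive barrier [4]. Direct MultiSearch [10] and DMulti-MADS [7] carry direct search over to several objectives. Bigeon, Le Digabel and Salomon [8] then equipped DMulti-MADS with a two-phase extreme barrier (TEB) and a progressive barrier (PB). Their main result is the stationarity of refining points, for $f$ in the feasible case and for the constraint violation $h$ in the infeasible case [8, Theorems 5.3–5.6]. It is preceded by two existence results [8, Theorems 5.1 and 5.2].

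The established proof of stationarity has three stages. A difference quotient is first estimated along hypertangent refining directions. Next, [3, Proposition 3.9] expresses the Clarke–Jahn derivative in a tangent direction as a limit of derivatives in hypertangent directions. That proposition relies on a Lipschitz estimate in the direction and on Rockafellar's description of the interior of the Clarke tangent cone. Finally, one extracts a sequence of directions sharing an objective index. The same limit formula underlies the analyses in [7, 10] and is still used in [12, 14]. The recent methods of [5, 6] dispense with the mesh, but they are different algorithms, designed for one objective.

The second stage would be trivial for Clarke's unconstrained derivative, which is Lipschitz in the direction, but the conclusion would be weaker. For instance, take $-|x|$ on $[0,\infty)$, at $0$ and in the direction $1$. Its Clarke derivative is $1$, whereas its Clarke–Jahn derivative is $-1$.

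This work keeps the Clarke–Jahn derivative and replaces the three stages by Lemma 4.1. The resulting proof

- obtains the four stationarity theorems of [8] from one inequality, with no added hypothesis;
- needs neither the limit formula, nor Rockafellar's theorem, nor the convexity of the tangent cone;
- uses only definitions and the rules of the algorithm.

The two existence results are proved as well. They require commensurable mesh sizes, which is automatic for a rational initial frame size. This condition is not stated in [8], and Section 4.3 shows that both results are false without it.

Several ingredients are classical. The lattice argument is due to Torczon [15]; see also [2, 10]. The fact that a tangent vector plus a hypertangent vector is hypertangent is the elementary step in Rockafellar's theorem ([13]; see [9, Theorem 2.4.8]). Moving the base point of a difference quotient is how Clarke proves subadditivity of his derivative [9, Proposition 2.1.1], and such moves also occur in the proof of [3, Proposition 3.9]. The simplification consists in applying this move directly to the failed poll steps, so that no regularity of the derivative has to be established.

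Section 2 fixes the dominance relations and Section 3 recalls the algorithm. Section 4 contains the proofs, and Section 5 concludes.

## 2 Pareto dominance and constraint violation

Infeasibility is measured by $h(x)=\sum_{j\in\mathcal J}\max\{c_j(x),0\}^2$ on $\mathcal X$, with $h=+\infty$ elsewhere. Thus $h\ge0$, and $h$ vanishes exactly on $\Omega$.

**Definition 2.1.** For $x,y\in\Omega$, the point $x$ *dominates* $y$ if $f(x)\le f(y)$ componentwise and $f(x)\ne f(y)$. For $x,y\in\mathcal X\setminus\Omega$, the definition is the same with $(f,h)$ in place of $f$. No dominance holds between a feasible and an infeasible point.

## 3 The DMulti-MADS algorithm and its handling of constraints

Only the rules of [8] that matter for convergence are recalled. The parameters are $\Delta^0>0$, $\tau\in\mathbb Q\cap(0,1)$, $w^+\in\mathbb N$ and an invertible matrix $G\in\mathbb R^{n\times n}$.

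### 3.1 The progressive barrier

The *cache* $V^k\subset\mathcal X$ is the finite set of points evaluated before iteration $k$. Its nondominated feasible points are the *feasible incumbents*. Among its nondominated infeasible points with $h$ at most a threshold $h^k_{\max}$, those that are Pareto minimal for $f$ are the *infeasible incumbents*.

Two lists $L_F^k$ and $L_I^k$ store pairs $(x,\Delta)$, made of an incumbent of the corresponding type and its *frame size*. All initial frame sizes equal $\Delta^0$. A point leaves its list only when it ceases to be an incumbent. Iteration $k$ has four steps.

1. **Selection.** One pair is chosen in each nonempty list, and the chosen points $x_F^k$, $x_I^k$ are the *frame centers*. Call $x_F^k$ the *leading* center if it exists, and $x_I^k$ otherwise. Let $\Delta^k$ be the frame size of the leading center, and let $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$ be the *mesh size*. If $L_F^k\ne\emptyset$ and $\Delta^k_{\max}$ is the largest frame size in that list, the choice obeys
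$$\Delta^k\ge\tau^{w^+}\Delta^k_{\max}.\tag{1}$$

2. **Search and poll.** Finitely many points are tried, all of the form
$$x+\delta^kGz,\qquad x\in V^k,\quad z\in\mathbb Z^n.\tag{2}$$
Those in $\mathcal X$ join the cache. The *poll points* around a frame center $x$ are points $x+\delta^kd$ of this form with $0<\delta^k\|d\|\le\beta\Delta^k$, for a constant $\beta$.

3. **Classification.** The iteration is *dominating* if a point of $V^{k+1}$ dominates a frame center. Failing this, it is *improving* if some $x\in V^{k+1}$ has $0<h(x)<h(x_I^k)$. Otherwise it is *unsuccessful*, and then every poll point has been tried.

4. **Update.** New points receive the frame size $\Delta^k$ or $\tau^{-1}\Delta^k$. After an unsuccessful iteration, the frame centers receive $\tau\Delta^k$. Other frame sizes do not change. The threshold either stays the same or drops to a value in $h(V^{k+1})$, and it drops at every improving iteration.

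### 3.2 The two-phase extreme barrier

The TEB variant follows the same steps, with no threshold and no improving iterations. Until a feasible point is found, its only incumbent $x_I^k$ minimizes $h$ over the cache, and "dominates" means "has a smaller value of $h$". Afterwards only the list $L_F^k$ is kept.

## 4 Convergence analysis

Fix an infinite run of either variant, and let $\mathbb U$ be the set of its unsuccessful iterations.

**Assumption 4.1.** The functions $f$ and $h$ are finite at some point of $V^0$.

**Assumption 4.2.** The set $V=\bigcup_kV^k$ of points considered by the algorithm is bounded.

**Assumption 4.3.** The ratios $\delta^k/\delta^0$ are rational. This holds whenever $\Delta^0\in\mathbb Q$.

The first two assumptions come from [4, 8], and the first only allows the algorithm to start. The last two are used solely for the existence results, Theorems 4.1 and 4.2.

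**Definition 4.1.** A *refining subsequence* is a sequence $\{x^k\}_{k\in K}$ of frame centers, with $K\subseteq\mathbb U$ infinite and $\Delta^k\to0$ along $K$. If it converges, its limit $\hat x$ is a *refining point*. A *refining direction* is a vector $d=\lambda\lim_{k\in K'}d^k/\|d^k\|$, where $\lambda>0$, $K'\subseteq K$ is infinite, and $p^k=x^k+\delta^kd^k\in\mathcal X$ is a poll point around $x^k$.

The factor $\lambda$ expresses the usual convention that density of directions in a cone is meant up to scaling. With $w^k=\lambda d^k/\|d^k\|$ and $t^k=\delta^k\|d^k\|/\lambda\le\beta\Delta^k/\lambda$, one has along $K'$

$$p^k=x^k+t^kw^k,\qquad x^k\to\hat x,\qquad t^k\to0^+,\qquad w^k\to d.\tag{3}$$

**Definition 4.2.** Let $\hat x\in S\subseteq\mathbb R^n$, and let $B_\epsilon(\cdot)$ denote an open ball of radius $\epsilon$.

- A vector $v$ belongs to the *Clarke tangent cone* $T^{Cl}_S(\hat x)$ if, whenever $S\ni y^k\to\hat x$ and $t^k\to0^+$, there are $v^k\to v$ with $y^k+t^kv^k\in S$.
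- A vector $d$ belongs to the *hypertangent cone* $T^H_S(\hat x)$ if, for some $\epsilon>0$, one has $y+tw\in S$ for all $y\in S\cap B_\epsilon(\hat x)$, $w\in B_\epsilon(d)$ and $0<t<\epsilon$.

The set $T^H_S(\hat x)$ is open, since $\epsilon/2$ works for every vector of $B_{\epsilon/2}(d)$. In sequential form, $d$ is hypertangent if and only if

$$y^k+t^kw^k\in S\ \text{ for large }k,\quad\text{whenever } S\ni y^k\to\hat x,\ \ t^k\to0^+,\ \ w^k\to d.\tag{4}$$

Hence $T^H_S(\hat x)$ is stable under positive scaling and is contained in $T^{Cl}_S(\hat x)$.

**Definition 4.3.** Let $g=(g_1,\dots,g_q)$ be Lipschitz on $S$ near $\hat x$. The *Clarke–Jahn derivatives* [9, 11] relative to $S$ are

$$g_i^\circ(\hat x;v)=\limsup_{\substack{y\to\hat x,\ t\to0^+\\ y\in S,\ y+tv\in S}}\frac{g_i(y+tv)-g_i(y)}{t}.$$

The point $\hat x$ is *Pareto–Clarke critical* for $g$ on $S$ if $\max_ig_i^\circ(\hat x;v)\ge0$ for all $v\in T^{Cl}_S(\hat x)$. When $q=1$, it is called *Clarke stationary*.

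Below, $f$ is differentiated relative to $\Omega$, and $h$ relative to $\mathcal X$. In [8], $f$ is differentiated relative to $\mathcal X\supseteq\Omega$. This can only increase the upper limit, so the statements below imply those of [8].

Say that $d\in T^H_S(\hat x)$ is a *failed direction* for $g$ if there are sequences as in (3), with $x^k\in S$, such that for every large $k$ some index $i$ satisfies $g_i(p^k)\ge g_i(x^k)$. These sequences need not come from the algorithm.

**Lemma 4.1.** *Let $g_1,\dots,g_q$ be $\nu$-Lipschitz on $S$ near $\hat x\in S$. Then $\max_ig_i^\circ(\hat x;v)\ge0$*

*(a) for every failed direction $v$;*

*(b) for every $v\in T^{Cl}_S(\hat x)$, if $T^H_S(\hat x)$ is nonempty and the failed directions are dense in it.*

*Proof.* Write $H=T^H_S(\hat x)$. Let $d$ be a failed direction, with its sequences (3), and let $v$ be any vector with $d-v\in H\cup\{0\}$. Shift $x^k$ to

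$$y^k=x^k+t^k(d-v).$$

The points $p^k$, $y^k$ and $y^k+t^kv=x^k+t^kd$ tend to $\hat x$, and by (4) they lie in $S$ for large $k$. Comparing $y^k+t^kv$ with $p^k$, and $y^k$ with $x^k$, gives

$$\frac{g_i(y^k+t^kv)-g_i(y^k)}{t^k}\ \ge\ \frac{g_i(p^k)-g_i(x^k)}{t^k}-\nu\|w^k-d\|-\nu\|d-v\|.$$

For some $i$, the quotient on the right is nonnegative infinitely often. Therefore

$$\max_ig_i^\circ(\hat x;v)\ \ge\ -\nu\|d-v\|.\tag{5}$$

Taking $v=d$ proves (a).

Now let $v\in T^{Cl}_S(\hat x)$. Then $v+H\subseteq H$. Indeed, take $u\in H$ and any sequences $S\ni z^k\to\hat x$, $s^k\to0^+$, $e^k\to v+u$. Choose $v^k\to v$ with $z^k+s^kv^k\in S$. Since $e^k-v^k\to u$, property (4) gives

$$z^k+s^ke^k=(z^k+s^kv^k)+s^k(e^k-v^k)\in S\quad\text{for large }k,$$

so $v+u\in H$.

For each $\eta>0$, the set $v+(H\cap B_\eta(0))$ is thus a nonempty open subset of $H$, and it contains a failed direction $d$. By (5), $\max_ig_i^\circ(\hat x;v)\ge-\nu\eta$. Letting $\eta\to0$ proves (b). ∎

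### 4.1 Feasible case: stationarity for $f$

The frame sizes are examined first, then the refining subsequences, and finally their limits. Put $\delta^k_{\max}=\min\{\Delta^k_{\max},(\Delta^k_{\max})^2\}$.

**Theorem 4.1** (cf. [8, Theorem 5.1]). *Under Assumptions 4.1–4.3, $\inf_{k\in\mathbb U}\Delta^k=0$, so a refining subsequence exists. If a feasible point is found, then*
$$\liminf_{k\to\infty}\delta^k_{\max}=\liminf_{k\to\infty}\Delta^k_{\max}=0.$$

*Proof.* Suppose that $\Delta^k\ge\epsilon>0$ for all $k\in\mathbb U$. By Step 4 and induction, every frame size is at least $\min\{\Delta^0,\tau\epsilon\}$ and belongs to $\Delta^0\tau^{\mathbb Z}$.

An iteration that enlarges the cache uses some $z\neq0$ in (2), so its mesh size satisfies $\delta^k\le\delta^k\|z\|\le\|G^{-1}\|\operatorname{diam}V$. Such iterations therefore use only finitely many mesh sizes. By Assumption 4.3, these are integer multiples of one number $\sigma>0$. Then $V\subseteq V^0+\sigma G\mathbb Z^n$ by (2), and the bounded set $V$ is finite.

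It follows that the cache, the threshold and the incumbents are eventually constant. From then on, no iteration is dominating, because the centers are nondominated in $V^k=V^{k+1}$. None is improving, because the threshold would drop. So all are unsuccessful. Some point of $V$ is the leading center infinitely often. Its frame size is multiplied by $\tau$ each time and is unchanged in between, which contradicts the lower bound.

The last assertion follows from (1), since $\delta^k_{\max}\le\Delta^k_{\max}\le\tau^{-w^+}\Delta^k$. ∎

**Definition 4.4.** A *feasible linked sequence* is a sequence of pairs $(x^{l_k},\Delta^{l_k})\in L^k_F$, $k\ge k_0$, each generated from the one before. That is, either the pair is carried over unchanged, or it is selected at iteration $k$ and its successor is the updated center or a new point of that iteration.

**Theorem 4.2** (cf. [8, Theorem 5.2]). *Under Assumptions 4.1–4.3, every feasible linked sequence contains a convergent refining subsequence.*

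*Proof.* The positive numbers $\Delta^{l_k}\le\Delta^k_{\max}$ have lower limit $0$ by Theorem 4.1. Hence the set $K$ of indices $k$ for which $\Delta^{l_{k+1}}$ is smaller than all earlier terms is infinite, and $\Delta^{l_{k+1}}\to0$ along $K$. By Step 4, a decrease requires $k\in\mathbb U$, $x^{l_k}=x_F^k$ and $\Delta^{l_{k+1}}=\tau\Delta^k$. So $\{x^{l_k}\}_{k\in K}$ is refining. Being bounded, it has a convergent subsequence. ∎

**Theorem 4.3** ([8, Theorems 5.3 and 5.4]). *Let a feasible refining subsequence $\{x_F^k\}_{k\in K}$ converge to $\hat x\in\Omega$, and let $f$ be Lipschitz on $\Omega$ near $\hat x$.*

*(a) For every refining direction $d\in T^H_\Omega(\hat x)$, some index $i$ satisfies $f_i^\circ(\hat x;d)\ge0$.*

*(b) If $T^H_\Omega(\hat x)\ne\emptyset$ and the refining directions are dense in $T^{Cl}_\Omega(\hat x)$, then $\hat x$ is Pareto–Clarke critical for $f$ on $\Omega$.*

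*Proof.* Let $d\in T^H_\Omega(\hat x)$ be a refining direction. By (4), its poll points (3) are feasible for large $k$. Since $k\in\mathbb U$, the point $p^k$ does not dominate $x_F^k$, so $f_i(p^k)\ge f_i(x_F^k)$ for some $i$. Thus $d$ is a failed direction. Under the hypothesis of (b), such directions are dense in $T^H_\Omega(\hat x)$, because this set is open and contained in $T^{Cl}_\Omega(\hat x)$. Lemma 4.1, with $S=\Omega$ and $g=f$, gives both claims. ∎

### 4.2 Infeasible case: stationarity for $h$

A feasible poll point can lower $h$ without making a PB iteration successful. The proof therefore distinguishes whether the limit is feasible.

**Theorem 4.4** ([8, Theorems 5.5 and 5.6]). *Let an infeasible refining subsequence $\{x_I^k\}_{k\in K}$ converge to $\hat x\in\mathcal X$, and let $h$ be Lipschitz on $\mathcal X$ near $\hat x$.*

*(a) Every refining direction $d\in T^H_{\mathcal X}(\hat x)$ satisfies $h^\circ(\hat x;d)\ge0$.*

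*(b) If $T^H_{\mathcal X}(\hat x)\ne\emptyset$ and the refining directions are dense in $T^{Cl}_{\mathcal X}(\hat x)$, then $\hat x$ is Clarke stationary for $h$ on $\mathcal X$.*

*Proof.* As before, by Lemma 4.1 with $S=\mathcal X$ and $g=h$, it suffices to show that each refining direction $d\in T^H_{\mathcal X}(\hat x)$ is a failed direction.

If $h(\hat x)=0$, take $x^k=\hat x$, $t^k=1/k$ and $w^k=d$, and use $h\ge0$.

If $h(\hat x)>0$, take the poll points (3). For large $k$, they lie in $\mathcal X$ by (4), and $h(p^k)>0$ by continuity. Since iteration $k$ is neither dominating nor improving, $h(p^k)\ge h(x_I^k)$. ∎

### 4.3 Remarks on the assumptions

The proof is now complete. The two examples below, in the spirit of Audet [1], only explain the form of the assumptions in Theorems 4.1 and 4.2. In both, $n=1$, $G=1$, $V^0=\{0\}$ and all objectives coincide. Each dominating point receives the frame size $\tau^{-1}\Delta^k$, as in [8].

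**Remark (Assumption 4.3 cannot be dropped).** Take $\Omega=\mathcal X=[0,2]$, $\tau=1/2$, $\Delta^0=\sqrt2$ and poll directions $\pm1$. Let $a_j\in[0,\frac12)$ be the remainder of $j\sqrt2$ modulo $\frac12$, and let $b_j=a_j+\sqrt2$. The points $a_0,b_0,a_1,b_1,\dots$ are distinct. Give them the values $1,\frac12,\frac13,\frac14,\dots$, and give every other point the value $2$.

From $(a_j,\sqrt2)$, the poll leads to $(b_j,2\sqrt2)$. The next two polls fail, since their only point in $\mathcal X$ is $a_j$. This leaves $(b_j,\sqrt2/2)$, with mesh size $\frac12$, and the search then leads to $(a_{j+1},\sqrt2)$. Assumptions 4.1 and 4.2 hold, yet $\Delta^k\ge\sqrt2/2$ for all $k$.

**Remark (Assumption 4.2 must cover the cache).** In [8], boundedness is phrased in terms of iterates. Bounding only the incumbents would not suffice. Take $\Omega=\mathcal X=\mathbb R$, $\Delta^0=1$ and $r=\tau^{-1}=3/2$. With $j=\lfloor k/2\rfloor$, put

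$$a_k=r^j(r-1)^{k-j}=3^j/2^k\in(0,1].$$

Give $a_k$ the value $1/(k+1)$, and every other point the value $2$.

The number $a_k$ is an integer combination of $r^j,\dots,r^k$. As long as $\delta^i=r^i$, the search can reach it from $0$ by adding one term at each of the iterations $j,\dots,k$, and each iteration serves finitely many $k$. The denominator $2^k$ prevents $a_k$ from appearing sooner. By induction, every iteration is dominating and $\delta^k=\Delta^k=r^k\to\infty$, while all incumbents stay in $[0,1]$.

## 5 Discussion

The stationarity theory of both variants reduces to inequality (5). A failed step in the direction $d$, seen from a shifted center, is an admissible step in the direction $v$, and the shift costs at most $\nu\|d-v\|$ in the difference quotient.

All points involved lie in $S$, so Lipschitz continuity is needed only on $\Omega$ for $f$, and only on $\mathcal X$ for $h$. The blackbox may fail arbitrarily close to the limit point outside these sets. Moreover, Lemma 4.1 mentions neither the mesh nor the lists. It applies to any direct search method whose unsuccessful polls provide failed directions, including MADS [3] and the mesh-based version of Direct MultiSearch [10].
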